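# Data Sharding Can Replace Model Synchronization for Smooth Convex Losses of Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes that train on separate data shards drift apart, and the usual remedy is to average their models. We show that the choice of shards can do this job instead. In *loss-routed sharding*, nodes are paired at every step, evaluate the same two samples, and exchange one scalar each. They then divide the samples, slightly favoring the assignment with the larger total loss, and take a plain SGD step. Consider i.i.d. data and smooth convex losses with bounded gradient noise and Hessian trace at most $\tau$. After $T$ steps, each of $K$ nodes has excess risk $O(1/\sqrt{KT})+\tilde O(\tau^{1/3}T^{-2/3})$ in any dimension, although no parameter or gradient is ever transmitted. This is linear speedup for $K$ up to about $T^{1/3}$, which costs random sharding order $K^{3/2}T^{1/2}$ averaging rounds. For large $T$, the second term is optimal up to logarithms among all unweighted partitions, for constant-step SGD with uniformly averaged iterates. For differences of smooth convex losses under the same noise and trace bounds, we obtain linear speedup with an averaging frequency governed by the negative curvature alone.

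## 1 Introduction

Local SGD saves communication by letting $K$ nodes take $H$ steps between model averages (Stich, 2019; Douillard et al., 2023). Its behavior on randomly sharded data is well understood. For $L$-smooth convex losses with noise level $\sigma$ and initial distance $R$, its worst-case error after $T$ steps is of order

$$\frac{LR^2}{T}+\frac{\sigma R}{\sqrt{KT}}+\frac{(\Gamma\sigma^2R^4)^{1/3}}{T^{2/3}},\qquad \Gamma=LH, \tag{1}$$

with the last term capped at the single-node rate $\sigma R/\sqrt T$ (Woodworth et al., 2020; Glasgow et al., 2022; see Patel et al., 2026, for a recent comparison). The first two terms are the rate of fully synchronized SGD, and the third is the price of drift. **With random shards, linear speedup takes order $K^{3/2}T^{1/2}$ averaging rounds, and averaging only at the end gives no speedup in the worst case.**

In a datacenter, any node can read any sample, so the shards are ours to choose. Anonymous (2027) proposed choosing them from per-sample loss values, which are cheap to compute and to share. Their weighted stratification accelerates training in experiments, but its convergence bound keeps terms that grow with $H$. This leaves a basic question: *How much model synchronization can data sharding replace?*

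### 1.1 Challenges and Contributions

Making every shard resemble the full dataset is not enough, since (1) already describes nodes that sample from one distribution. The shards must correct the drift as it arises, and **this meets two obstacles**. First, a node cannot see the direction of its own drift, which is a difference of parameter vectors held on different machines. Second, the vector-balancing guarantees that suggest such corrections concern vectors fixed in advance, whereas gradients depend on all earlier assignments. We therefore set the following goal:

*Keep the nodes in consensus by deciding only which node receives which sample, using only loss values.*

For the first obstacle, observe that $f(\theta^k,z)-f(\theta^l,z)\approx\langle\nabla f(\theta^k,z),\theta^k-\theta^l\rangle$. Giving a sample to the node that fits it worse therefore pushes the two nodes together. This turns the self-balancing walk of Alweiss et al. (2021) into a sharding rule in which the models themselves store the state of the walk. For the second obstacle, we attach a linear walk to the synchronized SGD trajectory, which is unaffected by the assignments. Convexity then controls the distance between this walk and the actual drift.

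For smooth losses with bounded gradient noise and Hessian trace at most $\tau$, and with $n=KT$ i.i.d. samples, we prove the following.

- **Convex losses (Theorem 3.2).** Every node attains (1) with $\Gamma=\min\{LH,\tau\log n\}$. The bound stays useful at $H=T$, where no model is ever communicated.
- **Nonconvex losses (Theorem 3.4).** For differences of smooth convex functions with negative curvature at most $\rho$, averaging every $1/(\eta\rho)$ steps suffices at learning rate $\eta$. The drift term again stops growing with $H$.
- **Optimality (Theorem 5.1).** For large $T$, constant learning rates and uniform iterate averaging, no unweighted partition improves on $\Gamma=\min\{LH,\tau/\log n\}$. Rules that see only losses at the synchronized model do not improve on $\Gamma=LH$.

Up to logarithms, the best sharding in this setting is thus worth one model average every $\tau/L$ steps, and loss values suffice to attain it. The price is one extra forward pass and one scalar message per node at every step.

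## 2 Preliminaries

The number of nodes $K\ge2$ is even, and $n=KT$. The data arrive in batches $\{z_{t,j}\}_{j\in[K]}$ for $0\le t<T$. Write $F_t=\frac1K\sum_jf(\cdot,z_{t,j})$. When the samples are i.i.d., $F=\mathbb E f(\cdot,z)$ is the population objective, and expectations of the losses are assumed finite.

**Assumption 2.1** (Curvature). Each loss has the form $f(\cdot,z)=p(\cdot,z)-h(\cdot,z)$ on $\mathbb R^d$. Here $p$ is convex and $L$-smooth, and $h$ is convex and $\rho$-smooth with $0\le\rho\le L$. The sum $\varphi=p+h$ satisfies $\operatorname{tr}\nabla^2\varphi(\theta,z)\le\tau$ wherever its Hessian exists.

**Assumption 2.2** (Bounded noise). For some $\sigma>0$ and all $\theta,z,z'$, we have $\|\nabla f(\theta,z)-\nabla f(\theta,z')\|\le\sigma$.

The *convex case* is $h=0$, $\rho=0$. For example, let $f=\ell(\langle a,\theta\rangle,y)$ with $\|a\|\le1$, $0\le\ell''\le L$ and $|\ell'|\le\sigma/2$, as in logistic regression. Then $\tau=L$ in every dimension.

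All nodes start at $\theta_0$. At step $t$, a sharding rule gives node $k$ a sample $z_t^k$, and the node performs the **Local SGD** update

$$\theta_{t+1}^k=\theta_t^k-\eta\nabla f(\theta_t^k,z_t^k).$$

After every $H$ steps, $1\le H\le T$, the models are replaced by their mean $\bar\theta_t$. The steps between two averages form a *phase*, and the last phase may be shorter. The output of node $k$ is $\hat\theta^k=\frac1T\sum_{t<T}\theta_t^k$. For $H=T$, this output involves no model averaging.

For a differentiable function $G$, define

$$D_G(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle,\qquad B_G(y,x)=\langle\nabla G(y)-\nabla G(x),y-x\rangle.$$

If $G$ is convex, then $0\le D_G\le B_G$. Applying the standard bound $\|\nabla G(y)-\nabla G(x)\|^2\le2LD_G(y,x)$ to $p$ and $h$ gives

$$|D_f|\le B_\varphi,\qquad \|\nabla f(y)-\nabla f(x)\|^2\le4LD_\varphi(y,x)\le4LB_\varphi(y,x). \tag{2}$$

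Let $\Phi_t$ and $\Phi$ be the batch and population averages of $\varphi$. Then (2) also holds for $(F_t,\Phi_t)$ and $(F,\Phi)$. The letters $c,C$ denote positive absolute constants.

## 3 Loss-Routed Sharding

At each step, the nodes are matched in random pairs, and the $K$ samples of the batch are dealt to them at random. Suppose that matched nodes $k,l$ are dealt samples $i,j$, and abbreviate $f_i=f(\cdot,z_{t,i})$. The pair computes

$$s=\big[f_i(\theta_t^k)-f_j(\theta_t^k)\big]+\big[f_j(\theta_t^l)-f_i(\theta_t^l)\big]. \tag{3}$$

This is the total loss if they keep their samples, minus the total loss if they swap. They keep their samples with probability $\frac12\big(1+\gamma\psi(s/\lambda)\big)$ and swap otherwise. Here $\psi$ clips its argument to $[-1,1]$, and

$$\gamma=\tfrac1{20},\qquad \Lambda=6000\log n,\qquad \lambda=\eta\sigma^2\Lambda.$$

We have not optimized these constants. The resulting shards are disjoint and unweighted, and each has exactly $T$ samples.

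### 3.1 Tracking Synchronized Training

Within a phase, let $x_{t+1}=x_t-\eta\nabla F_t(x_t)$ be fully synchronized SGD, started from the common model at the beginning of the phase. No node computes this sequence. Set

$$\Gamma=\min\{LH,\ \tau\log n\},\qquad \mathcal E=\eta^2\sigma^2\Gamma+\eta\sigma^2/n.$$

**Theorem 3.1** (Tracking). *Suppose Assumptions 2.1 and 2.2 hold, $0<\eta\le1/(60L)$ and $\eta\rho H\le1$. Fix any sequence of batches. In each phase, conditionally on the preceding history, loss-routed sharding satisfies*

$$\sum_{t\in\text{phase}}\frac1K\sum_k\mathbb E\,B_{\Phi_t}(\theta_t^k,x_t)\le CH\mathcal E,\qquad \mathbb E\|\bar\theta_{\rm end}-x_{\rm end}\|^2\le C\eta H\mathcal E,$$

*where "end" denotes the result of the last update of the phase.*

By (2), the theorem bounds the discrepancy between batch gradients at the local models and at the synchronized model. The models may still drift along flat directions. The batches are arbitrary, so repeated samples and shuffled epochs are allowed.

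The proof splits each node's drift into a linear walk and a residual. The walk is dominated by a Gaussian of variance $O(\eta^2\sigma^2\log n)$ in every direction, however long the phase lasts. Its effect on the loss is therefore governed by the Hessian trace. An energy inequality controls the residual. Details are in Section B.1.

### 3.2 Convergence and Linear Speedup

**Theorem 3.2** (Convex losses). *Suppose Assumptions 2.1 and 2.2 hold in the convex case and the samples are i.i.d. Let $F$ have a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le R$, and let $0<\eta\le1/(60L)$. For every $H$ and every node $k$,*

$$\mathbb EF(\hat\theta^k)-F(\theta^*)\le\frac1T\sum_{t<T}\mathbb E\big[F(\theta_t^k)-F(\theta^*)\big]\le C\Big(\frac{R^2}{\eta T}+\frac{\eta\sigma^2}{K}+\eta^2\sigma^2\Gamma\Big).$$

*The choice $\eta=\min\big\{\frac1{60L},\frac R\sigma\sqrt{\frac KT},(\frac{R^2}{\Gamma\sigma^2T})^{1/3}\big\}$ gives the rate (1) with $\Gamma=\min\{LH,\tau\log n\}$.*

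*Remark* 3.3 (Linear speedup without model communication). Take $H=T$. Every node has error $O(\sigma R/\sqrt{KT})$ as soon as

$$T\ge K(LR/\sigma)^2\quad\text{and}\quad T\ge K^3(\tau R\log n/\sigma)^2.$$

Each node reads $2T$ samples, differentiates $T$ of them, and receives $T$ scalars. Its own model nevertheless attains the rate of synchronized SGD on all $KT$ samples.

Negative curvature can amplify the residual, so in the nonconvex case we average occasionally.

**Theorem 3.4** (Nonconvex losses). *Suppose Assumptions 2.1 and 2.2 hold, the samples are i.i.d., and $F(\theta_0)-\inf F\le\Delta$. If $0<\eta\le1/(60L)$ and $\eta\rho H\le1$, then every node $k$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t^k)\|^2\le C\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{K}+\eta^2L\sigma^2\Gamma\Big).$$

*Remark* 3.5 (Averaging rounds). Fix $L,\tau,\sigma,\Delta$ and suppose $T\gtrsim K^3\log^2n$. Choose $\eta=\Theta(\sqrt{K/T})$ and the largest admissible $H$. The rate is then $O(1/\sqrt{KT})$, with $O(1+\rho\sqrt{KT})$ averaging rounds. The analyses of Yu et al. (2019) and Anonymous (2027) use at least order $K^{3/2}T^{1/2}$ rounds for this rate. Those analyses allow momentum and need no trace bound.

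Both theorems are proved in Section B.2.

## 4 Implementation and Overhead

The rule changes only the sampler, as Algorithm 1 shows.

**Algorithm 1** Loss-Routed Sharding

**Input:** Batches in shared storage, a shared random seed, and $\eta,H,\gamma,\lambda$.

For $t=0,\dots,T-1$, using fresh shared randomness:

1. **Pairing:** Draw a uniform perfect matching of the nodes. Independently, draw a uniform bijection from the nodes to the batch.
2. **Loss exchange:** Each node evaluates both samples dealt to its pair and sends its bracket in (3) to its partner.
3. **Assignment:** Each pair keeps its samples with probability $\frac12(1+\gamma\psi(s/\lambda))$ and swaps them otherwise.
4. **Update:** Each node takes an SGD step on its sample. If $H$ divides $t+1$ and $t+1<T$, the models are averaged.

**Output:** For node $k$, the time average $\hat\theta^k$.

**Overhead.** Per step, a node performs two forward passes and one backward pass, and it sends one scalar, treated as an exact real number. It stores no peer model and no per-sample gradients. The losses must be fresh, so partners communicate at every step. The method saves bandwidth but keeps this pairwise latency.

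## 5 Optimality

We now compare loss routing with other sharding rules. A *partition rule* splits the $n$ i.i.d. samples into $K$ ordered shards of size $T$, using each sample once. It may be randomized, and it may depend on the whole dataset, all gradients, and $\eta$.

A partition rule is *reference-based* if each phase uses a fresh block of $KH$ samples, whose assignment and order are fixed at the start of that phase. The rule may use the past and independent randomness, but it sees the new samples only through their losses at the current synchronized model. Random sharding is reference-based, and so is unweighted stratification by these losses.

The lower bound concerns $\hat\theta=\frac1K\sum_k\hat\theta^k$, so it even allows a final model average. By convexity, it also applies to the mean risk of the individual nodes.

**Theorem 5.1** (Limits of sharding). *There is an absolute constant $C_0$ such that the following holds. Let $L,\sigma,R>0$ and $\tau\ge L$. Let $H\ge2$ divide $T$, and suppose $T\ge C_0(\sigma/(LR))^6$. Consider either*

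- *(a) all partition rules, with $\Gamma_*=\min\{LH,\tau/\log n\}$, or*
- *(b) reference-based rules, with $\Gamma_*=LH$.*

*There is a convex instance satisfying Assumptions 2.1 and 2.2, with $\|\theta_0-\theta^*\|\le R$, on which every rule in the class and every constant learning rate $\eta>0$ satisfy*

$$\mathbb EF(\hat\theta)-F(\theta^*)\ge c\,\min\Big\{\frac{\sigma R}{\sqrt T},\ \frac{(\Gamma_*\sigma^2R^4)^{1/3}}{T^{2/3}}\Big\}.$$

The proof, in Section B.3, shows that no partition can cancel the noise over short windows. An asymmetric loss then converts the remaining fluctuation into a bias that survives averaging.

Whenever the second entry of the minimum is the smaller one, part (a) matches the drift term of Theorem 3.2 within a factor $O((\log n)^{2/3})$. In particular, both the dependence on $\tau$ and the restriction to $K\lesssim T^{1/3}$ at $H=T$ are necessary. Part (b) shows that losses at a common model cannot deliver the gain of loss routing.

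| Sharding | $\Gamma$ in the drift term | Averaging rounds for linear speedup (large $K$, $T\gtrsim K^3\log^2n$) |
|---|---|---|
| Random or reference-based | at least $LH$ | $\Omega(K^{3/2}T^{1/2})$ |
| Loss routing | at most $\min\{LH,\tau\log n\}$ | $0$ |
| Best partition, full knowledge | at least $\min\{LH,\tau/\log n\}$ | $0$ |

## 6 Conclusion

For smooth convex losses with bounded noise and Hessian trace, sample assignment can take over the role of model averaging. A rule based on scalar loss comparisons does this nearly as well as any partition can. Our results are theoretical, and we report no experiments. The upper bounds use fresh losses and plain SGD. The lower bound does not cover sample weights, repeated epochs or varying learning rates, so it does not apply to the weighted algorithm of Anonymous (2027). Whether cached losses can sustain the same consensus remains open.

## A Additional Related Work

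**Local SGD and communication.** Comparison with a virtual trajectory is standard in Local SGD analysis (Stich, 2019). The piecewise quadratic in our lower bound comes from Woodworth et al. (2020) and Glasgow et al. (2022), who analyze i.i.d. sampling. Our argument extends the resulting bias to partitions that depend on the data. The min-max bounds of Woodworth et al. (2021) forbid all communication between rounds, so they do not apply to Algorithm 1. CORE (Yue et al., 2023) also uses the Hessian trace to obtain dimension-free communication, by transmitting random projections of gradients. Codistillation (Anil et al., 2018) couples models through their predictions by adding a term to the training objective.

**Vector balancing and data selection.** The linear restoring bias, and the comparison with a Gaussian in convex order, are due to Alweiss et al. (2021). Balancing differences of pairs is due to Dwivedi & Mackey (2021). GraB (Lu et al., 2022) and its distributed version (Cooper et al., 2023) use balancing to order examples. The latter is the closest algorithm to ours, but it sends per-example gradients to a server and keeps all models synchronized. Liu et al. (2017) use a loss difference in place of a gradient inner product to steer a student toward a known target. Mindermann et al. (2022) select samples by excess loss over a reference model. To our knowledge, linear speedup through sample assignment, without transmitting models or gradients, has not been proved before.

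## B Proofs

### B.1 Tracking Guarantee

Fix the data and the history before a phase, and number the steps of the phase from $0$. Let $\mathcal F_t$ be the history before step $t$. We drop the index $t$ when it is clear. A prime denotes the next iterate, before any averaging.

Define

$$g_j=\nabla f_j(x)-\nabla F_t(x),\qquad \Sigma_t=\frac1K\sum_jg_jg_j^\top.$$

These quantities are deterministic, because $x_t$ does not depend on the assignments. Also $\sum_jg_j=0$ and $\|g_j\|\le\sigma$.

For $k\ne l$ and $i\ne j$, let $v=g_i-g_j$, so that $\|v\|\le\sigma$, and let $s$ be as in (3). Write $\mathbb A_k$ for the uniform average over $(l,i,j)$ with $k$ fixed, and $\mathbb A$ for the average over $k$ as well. Let $J^k$ be the index finally assigned to node $k$. Its partner and the two dealt samples are uniform given $\mathcal F_t$, so

$$\frac{1-\gamma}K\le\Pr(J^k=j\mid\mathcal F_t)\le\frac{1+\gamma}K,\qquad \mathbb E[g_{J^k}\mid\mathcal F_t]=\frac\gamma2\,\mathbb A_k[\psi(s/\lambda)v]. \tag{4}$$

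Set $\xi^k=g_{J^k}-\mathbb E[g_{J^k}\mid\mathcal F_t]$. Since $k\mapsto J^k$ is a bijection, $\sum_k\xi^k=0$. With $\kappa=K/(K-1)$ and $\alpha=\gamma\kappa^2/(\sigma^2\Lambda)$, define the linear walk

$$u_0^k=0,\qquad u_{t+1}^k=(I-\alpha\Sigma_t)u_t^k-\eta\xi_t^k. \tag{5}$$

Then $\sum_ku^k=0$ and $0\preceq\alpha\Sigma_t\preceq I$.

Put $\omega=\langle v,u^k-u^l\rangle$. The average of $vv^\top$ over $(i,j)$ is $2\kappa\Sigma_t$, and the average of $u^k-u^l$ over $l$ is $\kappa u^k$. Hence

$$\alpha\Sigma_tu^k=\frac{\eta\gamma}{2\lambda}\,\mathbb A_k[\omega v].$$

The residual $e^k=\theta^k-x-u^k$ starts at zero. By (4) and (5), it obeys

$$(e^k)'=e^k-\eta b^k-\eta m^k, \tag{6}$$

where

$$b^k=\nabla f_{J^k}(\theta^k)-\nabla f_{J^k}(x),\qquad m^k=\frac\gamma2\,\mathbb A_k[\zeta v],\qquad \zeta=\psi(s/\lambda)-\omega/\lambda.$$

**Lemma B.1** (Gaussian domination). *For each $t$ there is a random matrix $Q\succeq0$ with $\operatorname{tr}Q\le\sigma^2H$ and $\mathbb Ee^{\|Q\|/\sigma^2}\le e^{36\Lambda}$ that has the following property. For every node $k$ and every convex $G$ of at most exponential growth,*

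$$\mathbb EG(u_t^k)\le\mathbb EG(3\eta Q^{1/2}N),$$

*where $N$ is a standard Gaussian vector independent of $Q$.*

*Proof.* First consider one step, conditionally on its past. Let $J'$ be an independent copy of $J=J^k$, and let $\varepsilon$ be a uniform sign. Jensen's inequality, symmetry and convexity give

$$\mathbb EG(\xi^k)\le\mathbb EG\big(\varepsilon(g_J-g_{J'})\big)\le\mathbb EG(2\varepsilon g_J).$$

The function $\hat G(y)=\frac12(G(y)+G(-y))-G(0)$ is convex and nonnegative, and it vanishes at $0$. Thus $a\hat G(y)\le\hat G(ay)$ for $a\ge1$. Let $U$ be uniform on $[K]$, and let $\beta$ be an independent standard normal scalar. By (4) and $3\mathbb E|\beta|\ge2.1$,

$$\mathbb E\hat G(2g_J)\le(1+\gamma)\mathbb E\hat G(2g_U)\le\mathbb E\hat G(2.1g_U)\le\mathbb E\hat G(3|\beta|g_U).$$

Consequently $\mathbb EG(\xi^k)\le\mathbb EG(3\beta g_U)$, and the law of $\beta g_U$ does not depend on the past.

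Unrolling (5) gives $u_t^k=-\eta\sum_{r<t}M_r\xi_r^k$, with deterministic contractions

$$M_r=(I-\alpha\Sigma_{t-1})\cdots(I-\alpha\Sigma_{r+1}),\qquad M_{t-1}=I.$$

Replace $\xi_{t-1}^k,\xi_{t-2}^k,\dots$ in turn by independent variables $3\beta_rg_{r,U_r}$. At each replacement, the expectation over the terms already replaced is a convex function of the current term, so the one-step inequality applies. This proves the comparison with

$$Q=\sum_{r<t}y_ry_r^\top,\qquad y_r=M_rg_{r,U_r}.$$

The $y_r$ are independent and $\|y_r\|\le\sigma$, so $\operatorname{tr}Q\le\sigma^2H$.

Since $\alpha\Sigma_r\preceq I-(I-\alpha\Sigma_r)^2$, we have

$$\alpha M_r\Sigma_rM_r^\top\preceq M_rM_r^\top-M_{r-1}M_{r-1}^\top.$$

Summing over $r$ gives $\mathbb EQ\preceq I/\alpha\preceq20\sigma^2\Lambda I$.

For independent random symmetric matrices with $0\preceq X_r\preceq I$, Tropp (2012, Lemmas 3.4 and 5.8) gives

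$$\mathbb E\operatorname{tr}\exp\Big(\sum_rX_r\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_r\mathbb EX_r\Big).$$

Apply this to $X_r=y_ry_r^\top/\sigma^2$ on the span of all possible $y_r$, which has dimension at most $n$. We obtain $\mathbb Ee^{\|Q\|/\sigma^2}\le ne^{20(e-1)\Lambda}\le e^{36\Lambda}$. □

**Lemma B.2** (Cost of the walk). *For every $t$ and $k$,*

$$\mathbb ED_{\Phi_t}(x_t+2u_t^k,x_t)\le C\eta^2\sigma^2\Gamma.$$

*For every fixed $(k,l,i,j)$, the clipping error $o=\psi(\omega/\lambda)-\omega/\lambda$ satisfies $\mathbb Eo^2\le2n^{-2}$.*

*Proof.* The gradient of $\Phi_t$ is Lipschitz, so Gaussian integration by parts gives, for $a\ge0$,

$$\mathbb ED_{\Phi_t}(x+aN,x)=\int_0^ar\,\mathbb E\operatorname{tr}\nabla^2\Phi_t(x+rN)\,dr\le\frac{\tau a^2}2.$$

Enlarging a Gaussian covariance cannot decrease the expectation of a convex function. We may therefore replace $Q$ by $\|Q\|I$ in Lemma B.1. Jensen's inequality gives $\mathbb E\|Q\|\le36\sigma^2\Lambda$, so

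$$\mathbb ED_{\Phi_t}(x+2u^k,x)\le18\tau\eta^2\,\mathbb E\|Q\|\le648\,\tau\eta^2\sigma^2\Lambda.$$

Alternatively, $D_{\Phi_t}(x+y,x)\le L\|y\|^2$ and $\operatorname{tr}Q\le\sigma^2H$ give the bound $36L\eta^2\sigma^2H$. This proves the first claim.

For the second, let $a=1/1296$. By convexity, $e^{\pm a\Lambda\omega/\lambda}$ is at most the mean of $e^{\pm2a\Lambda\langle v,u^k\rangle/\lambda}$ and $e^{\mp2a\Lambda\langle v,u^l\rangle/\lambda}$. Lemma B.1 and Jensen's inequality yield

$$\mathbb Ee^{\pm a\Lambda\omega/\lambda}\le\mathbb Ee^{18a^2\|Q\|/\sigma^2}\le e^{648a^2\Lambda}=e^{a\Lambda/2}.$$

We have $|o|=(|\omega|/\lambda-1)_+$ and $a\Lambda\ge1$, so $o^2\le e^{a\Lambda(|\omega|/\lambda-1)}$. Hence $\mathbb Eo^2\le2e^{-a\Lambda/2}\le2n^{-2}$. □

**Lemma B.3** (Dissipation). *Let $f=p-h$ satisfy Assumption 2.1. If $\theta=x+u+e$ and $b=\nabla f(\theta)-\nabla f(x)$, then*

$$\langle b,e\rangle\ge\tfrac14B_\varphi(\theta,x)-\tfrac12D_\varphi(x+2u,x)-4\rho\|e\|^2.$$

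*Proof.* Let $b_\varphi$ and $b_h$ be the corresponding gradient differences, so that $b=b_\varphi-2b_h$. Bounding $\varphi(x+2u)$ below by the tangent plane at $\theta$ gives

$$D_\varphi(x+2u,x)\ge2\langle b_\varphi,u\rangle-D_\varphi(x,\theta)\ge2\langle b_\varphi,u\rangle-B_\varphi(\theta,x).$$

Therefore

$$\langle b_\varphi,e\rangle=B_\varphi(\theta,x)-\langle b_\varphi,u\rangle\ge\tfrac12B_\varphi(\theta,x)-\tfrac12D_\varphi(x+2u,x).$$

Co-coercivity gives $\|b_h\|^2\le\rho B_h(\theta,x)\le\rho B_\varphi(\theta,x)$. Thus $2\langle b_h,e\rangle\le\frac14B_\varphi(\theta,x)+4\rho\|e\|^2$, and subtracting proves the lemma. □

**Proof of Theorem 3.1.** Define

$$\mathsf E_t=\frac1K\sum_k\mathbb E\|e^k\|^2,\qquad \mathsf B_t=\frac1K\sum_k\mathbb EB_{\Phi_t}(\theta^k,x),\qquad \mathsf U_t=\frac1K\sum_k\mathbb ED_{\Phi_t}(x+2u^k,x).$$

Squaring (6) gives

$$\|(e^k)'\|^2\le\|e^k\|^2+\big(-2\eta\langle b^k,e^k\rangle+2\eta^2\|b^k\|^2\big)+\big(-2\eta\langle m^k,e^k\rangle+2\eta^2\|m^k\|^2\big).$$

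We bound the two parentheses in expectation, averaged over $k$.

*Gradient terms.* By Lemma B.3, (2) and (4), the first parenthesis contributes at most

$$-\tfrac{1-\gamma}2\eta\mathsf B_t+(1+\gamma)\eta\mathsf U_t+8\eta\rho\mathsf E_t+8(1+\gamma)\eta^2L\mathsf B_t. \tag{7}$$

*Routing terms.* Put $q=\langle v,e^k-e^l\rangle$. Expanding each loss in (3) around $x$ gives $s=\omega+q+r$, where

$$r=D_{f_i}(\theta^k,x)-D_{f_j}(\theta^k,x)-D_{f_i}(\theta^l,x)+D_{f_j}(\theta^l,x).$$

By (2), $\mathbb E\mathbb A|r|\le4\mathsf B_t$.

Write $\zeta=\zeta_0+o$ with $\zeta_0=\psi(s/\lambda)-\psi(\omega/\lambda)$. The map $\psi$ is nondecreasing and $1$-Lipschitz, so $\zeta_0(q+r)\ge\lambda\zeta_0^2$. Since $|\zeta_0|\le2$,

$$q\zeta\ge\lambda\zeta_0^2-2|r|-|q||o|.$$

Exchanging $k$ and $l$, with $i,j$ fixed, reverses the sign of $\zeta$. It follows that

$$-\frac{2\eta}K\sum_k\langle m^k,e^k\rangle=-\frac{\eta\gamma}2\mathbb A[q\zeta]\le\mathbb A\Big[-\frac{\eta\gamma\lambda}2\zeta_0^2+\eta\gamma|r|+\frac{\eta\gamma}2|q||o|\Big].$$

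Young's inequality and Jensen's inequality give, respectively,

$$\frac{\eta\gamma}2|q||o|\le\frac{\|e^k-e^l\|^2}{4H}+\frac{H\eta^2\gamma^2\sigma^2}4o^2,\qquad 2\eta^2\|m^k\|^2\le\eta^2\gamma^2\sigma^2\,\mathbb A_k[\zeta_0^2+o^2].$$

The total coefficient of $\zeta_0^2$ is nonpositive because $\Lambda\ge2\gamma$. By Lemma B.2 and $H\le n$, the second parenthesis therefore contributes at most

$$4\gamma\eta\mathsf B_t+\mathsf E_t/H+\eta^2\sigma^2/n. \tag{8}$$

*Combining the bounds.* With $\gamma=1/20$ and $\eta L\le1/60$, the coefficient of $\eta\mathsf B_t$ in (7) and (8) together is at most $-0.475+0.14+0.2<-1/8$. Using $\eta\rho H\le1$ and the bound on $\mathsf U_t$ from Lemma B.2, we get

$$\mathsf E_{t+1}+\frac\eta8\mathsf B_t\le\Big(1+\frac9H\Big)\mathsf E_t+C\eta\mathcal E.$$

Thus $Y_t=\mathsf E_t+\frac\eta8\sum_{t'<t}\mathsf B_{t'}$ satisfies $Y_0=0$ and $Y_{t+1}\le(1+9/H)Y_t+C\eta\mathcal E$. Over at most $H$ steps, this gives $Y_t\le e^9C\eta H\mathcal E$.

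The first assertion follows. So does the second, because $\bar\theta-x=\frac1K\sum_ke^k$. □

### B.2 Convergence Guarantees

Expectations now include the data. The iterates $\theta_t^k$ and $x_t$ are independent of batch $t$, so $\mathsf B_t=\frac1K\sum_k\mathbb EB_\Phi(\theta_t^k,x_t)$. There are at most $2T/H$ phases. With $\delta=\bar\theta-x$, Theorem 3.1 therefore gives

$$\sum_{t<T}\mathsf B_t\le CT\mathcal E,\qquad \sum_{\text{phases}}\mathbb E\|\delta_{\rm end}\|^2\le C\eta T\mathcal E. \tag{9}$$

Let $G=\nabla F_t(x)$ and $\bar b=\frac1K\sum_kb^k$. Because the assignment is a bijection,

$$x'=x-\eta G,\qquad \delta'=\delta-\eta\bar b.$$

The noise $G-\nabla F(x)$ has mean zero given the past, and its second moment is at most $\sigma^2/K$. By (2) and (4), $\mathbb E\|\bar b\|^2\le4.2L\mathsf B_t$.

Algorithm 1 is symmetric in the nodes, so their trajectories have the same law. It suffices to bound averages over $k$.

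**Proof of Theorem 3.2.** Here $\varphi=f$. Let $\mathsf G_t=\frac1K\sum_k\mathbb E[F(\theta_t^k)-F(\theta^*)]$. Within a phase, consider the potential

$$V=\|\bar\theta-\theta^*\|^2-\|\delta\|^2=\|x-\theta^*\|^2+2\langle x-\theta^*,\delta\rangle.$$

Direct expansion gives

$$V'-V=-2\eta\big[\langle G+\bar b,x-\theta^*\rangle+\langle G,\delta\rangle\big]+\eta^2\big(\|G\|^2+2\langle G,\bar b\rangle\big). \tag{10}$$

For any convex differentiable $f$,

$$\langle\nabla f(\theta),x-\theta^*\rangle\ge f(\theta)-f(\theta^*)-\langle\nabla f(\theta),\theta-x\rangle\ge f(x)-f(\theta^*)-B_f(\theta,x).$$

Apply this to $f_{J^k}$ at $\theta^k$ and average over $k$. Since $G+\bar b=\frac1K\sum_k\nabla f_{J^k}(\theta^k)$,

$$\langle G+\bar b,x-\theta^*\rangle\ge F_t(x)-F_t(\theta^*)-\frac1K\sum_kB_{f_{J^k}}(\theta^k,x).$$

Also,

$$\langle G,\delta\rangle\ge\frac1K\sum_k\big[F_t(\theta^k)-F_t(x)-B_{F_t}(\theta^k,x)\big].$$

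By (4), the bracket in (10) thus has expectation at least $\mathsf G_t-(2+\gamma)\mathsf B_t$.

Smoothness gives $\|\nabla F(\theta)\|^2\le2L(F(\theta)-F(\theta^*))$. Together with (2), this yields

$$\mathbb E\|G\|^2\le4L\mathsf G_t+8L\mathsf B_t+\sigma^2/K.$$

Using $2\langle G,\bar b\rangle\le\|G\|^2+\|\bar b\|^2$ and $\eta L\le1/60$ in (10), we obtain

$$\mathbb E[V'-V]\le-\eta\mathsf G_t+5\eta\mathsf B_t+2\eta^2\sigma^2/K.$$

At the start of a phase, $V=\|\bar\theta-\theta^*\|^2$. At its end, $V=\|\bar\theta-\theta^*\|^2-\|\delta_{\rm end}\|^2$. Averaging preserves $\bar\theta$, so summing over all steps and applying (9) gives

$$\eta\sum_{t<T}\mathsf G_t\le R^2+C\eta T\mathcal E+2\eta^2T\sigma^2/K.$$

Divide by $\eta T$ and use $\eta\sigma^2/n\le\eta\sigma^2/K$. The bound for $\hat\theta^k$ follows by Jensen's inequality, and substituting the stated $\eta$ gives (1). □

**Proof of Theorem 3.4.** Let $A=\nabla F(\bar\theta)$ and $W=\nabla F(x)-A+\bar b$. Then

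$$\bar\theta'=\bar\theta-\eta\big(A+W+G-\nabla F(x)\big).$$

By (2) and the convexity of $D_\Phi(\cdot,x)$,

$$\mathbb E\|A-\nabla F(x)\|^2\le4L\,\mathbb ED_\Phi(\bar\theta,x)\le4L\mathsf B_t.$$

Hence $\mathbb E\|W\|^2\le17L\mathsf B_t$.

The function $F$ is $L$-smooth, and $A$ is determined by the past. Therefore

$$\begin{aligned}\mathbb EF(\bar\theta')&\le\mathbb EF(\bar\theta)-\eta\,\mathbb E\langle A,A+W\rangle+\tfrac32L\eta^2\big(\mathbb E\|A\|^2+\mathbb E\|W\|^2+\sigma^2/K\big)\\&\le\mathbb EF(\bar\theta)-\tfrac\eta4\mathbb E\|A\|^2+17\eta L\mathsf B_t+\tfrac32L\eta^2\sigma^2/K.\end{aligned}$$

Summing over $t$ and applying (9) proves the stated bound for $\bar\theta_t$. Finally, (2) gives

$$\frac1K\sum_k\mathbb E\|\nabla F(\theta^k)\|^2\le3\mathbb E\|A\|^2+24L\mathsf B_t,$$

which transfers the bound to the nodes. □

### B.3 Lower Bound

**Proof of Theorem 5.1.** Let $\epsilon$ be the minimum in the statement. For $C_0\ge1$, the condition on $T$ implies $T\ge(\sigma/(LR))^2$, so $\epsilon\le LR^2$.

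*The instance.* Set

$$d_0=\lceil\tau/L\rceil,\qquad \nu=\frac L{12},\qquad a=\frac{\sigma}{2\sqrt{d_0}},\qquad \mu=\frac{\epsilon}{3R^2},\qquad b_0=\frac{3a^2d_0}{2\nu}.$$

Let $\chi(y)=\nu(y^2/2+y|y|/6)$, so that $\chi'(y)=\nu(y+|y|/3)$ and $\chi(y)\ge\nu y^2/3$.

A sample consists of a uniform vector $\varsigma\in\{\pm1\}^{d_0}$ and an independent offset $\upsilon$, uniform on $[0,4nb_0]$. For $\theta=(y,y_{\rm s},y_{\rm f})\in\mathbb R^{d_0+2}$, define

$$f(\theta,z)=\sum_{i=1}^{d_0}\chi(y_i)+a\langle\varsigma,y\rangle+\frac\mu2\Big(y_{\rm s}-\frac R2\Big)^2+\frac L6\Big(y_{\rm f}-\frac R2\Big)^2+\upsilon,$$

and take $\theta_0=0$. This loss is convex and $L$-smooth, and it satisfies Assumption 2.2. Its Hessian trace is at most $d_0L/9+2L/3\le\tau$. The minimizer of $F$ is $(0,R/2,R/2)$.

*Small and large learning rates.* The last two coordinates evolve independently of the data.

If $\eta\le R^2/(\epsilon T)$, then $(1-\eta\mu)^t\ge2/3$ for all $t<T$. The coordinate $y_{\rm s}$ then contributes excess risk at least $\epsilon/54$.

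If $\eta>9/L$, put $r=\eta L/3-1>2$. Then

$$\Big|\frac1T\sum_{t<T}(-r)^t\Big|\ge\frac{r^T-1}{(r+1)T}\ge\frac{r-1}{r+1}\ge\frac13,$$

so $y_{\rm f}$ contributes at least $LR^2/216\ge\epsilon/216$.

It remains to treat $R^2/(\epsilon T)<\eta\le9/L$. In this range $\frac43\eta\nu\le1$. The map $y_i\mapsto y_i-\eta\chi'(y_i)$ then shrinks $|y_i|$ by a factor of at most $1-\frac23\eta\nu$. By induction, including the averaging steps,

$$\|y_t^k\|_\infty\le\frac{3a}{2\nu}. \tag{11}$$

Choose the window length

$$w=\max\Big\{1,\Big\lfloor\min\Big\{\frac H2,\frac1{\eta L},\frac{d_0}{128\log n}\Big\}\Big\rfloor\Big\},$$

omitting the last entry of the minimum in case (b). Then $w\le H/2$, $\frac43\eta\nu w\le1$, and $Lw\ge\min\{\Gamma_*,1/\eta\}/256$. The definition of $\epsilon$ and the lower bound on $\eta$ give

$$\eta^2Lw\ge\frac{\min\{\eta^2\Gamma_*,\eta\}}{256}\ge\frac{\epsilon}{256\sigma^2}. \tag{12}$$

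*Noise does not cancel over a window.* We claim that any $w$ consecutive samples of one node within one phase satisfy

$$\mathbb E\Big\|\sum_{r=t}^{t+w-1}\varsigma_r^k\Big\|_1\ge\frac3{128}d_0\sqrt w. \tag{13}$$

A sum of $w$ independent signs has second moment $w$ and fourth moment at most $3w^2$. By the Paley–Zygmund inequality, its magnitude is at least $\sqrt w/2$ with probability at least $3/16$.

In case (a), the claim is immediate for $w=1$, so suppose $w\ge2$. For a fixed set of $w$ samples, Chernoff's bound over the $d_0$ coordinates shows that the norm is at least $\frac3{64}d_0\sqrt w$, except with probability $e^{-3d_0/128}$. There are at most $n^w\le e^{d_0/128}$ such sets, and $d_0\ge256\log n$. With probability at least $1/2$, the bound therefore holds for all sets at once. This proves (13) for every partition rule.

In case (b), condition on the past at the start of the phase. Up to a known constant, the rule observes $a\langle\varsigma,y\rangle+\upsilon$ for each new sample, where $|a\langle\varsigma,y\rangle|\le b_0$ by (11). On the interval $[b_0,4nb_0-b_0]$, the density of this observation does not depend on $\varsigma$. Each observation falls outside the interval with probability $1/(2n)$, so all fall inside with probability at least $1/2$. Given any such observations, the sign vectors remain independent and uniform. The conditional expectation of the norm is then at least $\frac3{32}d_0\sqrt w$, which proves (13).

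*The iterates must fluctuate.* Let $\mathcal S=\frac1{KT}\sum_{k,t<T}\|y_t^k\|_1$. If $t$ and $t+w$ lie in the same phase, the update rule gives

$$\eta a\Big\|\sum_{r=t}^{t+w-1}\varsigma_r^k\Big\|_1\le\|y_t^k\|_1+\|y_{t+w}^k\|_1+\frac43\eta\nu\sum_{r=t}^{t+w-1}\|y_r^k\|_1.$$

There are at least $KT/2$ such windows. When we sum over them, each iterate has total coefficient at most $2+\frac43\eta\nu w\le3$. By (13),

$$\mathbb E\mathcal S\ge\frac{\eta ad_0\sqrt w}{256}. \tag{14}$$

*Fluctuation produces bias.* Let $\hat y$ be the first block of $\hat\theta$, and let $\bar\varsigma$ be the mean of all $n$ sign vectors. Sum the updates over nodes, steps and coordinates. Each sample is used exactly once, and averaging preserves the sum of the models, so

$$-\frac{\langle\mathbf 1,\bar y_T\rangle}{\eta T}=\nu\langle\mathbf 1,\hat y\rangle+\frac\nu3\mathcal S+a\langle\mathbf 1,\bar\varsigma\rangle.$$

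The vector $\bar\varsigma$ does not depend on the partition and has mean zero. By (11) and (14),

$$\mathbb E\langle\mathbf 1,\hat y\rangle\le-\eta ad_0\sqrt w\,\Big(\frac1{768}-\frac{3}{2(\eta\nu)^2T\sqrt w}\Big).$$

Using $\eta T\ge R^2/\epsilon$, (12) and $\epsilon\le\sigma R/\sqrt T$, we find

$$(\eta L)^2T\sqrt w=\eta T\,L^{3/2}\sqrt{\eta^2Lw}\ge\frac{L^{3/2}R^2}{16\sigma\sqrt\epsilon}\ge\frac1{16}\Big(\frac{LR}\sigma\Big)^{3/2}T^{1/4}\ge\frac{C_0^{1/4}}{16}.$$

For a sufficiently large absolute $C_0$, it follows that $\mathbb E\langle\mathbf 1,\hat y\rangle\le-\eta ad_0\sqrt w/1536$. Finally, Cauchy–Schwarz, Jensen's inequality, $a^2d_0=\sigma^2/4$ and (12) give

$$\mathbb EF(\hat\theta)-F(\theta^*)\ge\frac\nu3\,\mathbb E\|\hat y\|^2\ge\frac{\nu}{3d_0}\big(\mathbb E\langle\mathbf 1,\hat y\rangle\big)^2\ge c\,\eta^2L\sigma^2w\ge\frac{c\,\epsilon}{256}.\qquad\square$$
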